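\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}
\usepackage[letterpaper, margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\inprob}{\stackrel{P}{\longrightarrow}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GG}{\mathbb{G}}

\begin{document}

\title{An elementary proof of uniform asymptotic linearity\\ for cross-fitted treatment-specific survival curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Confidence bands for a treatment-specific survival curve rest on a linear expansion of its estimator that holds uniformly in time. Westling, Luedtke, Gilbert and Carone obtained such an expansion for a cross-fitted doubly-robust estimator with data-adaptive nuisance estimators, using bracketing and uniform entropy calculations. In this article, we give a short proof of their theorem under the same conditions. We first write the estimated influence function in terms of the probabilities of intervals under a stochastically ordered family of distributions. This one formula shows that the influence function has bounded variation in time and is Lipschitz in the nuisance functions. We then reduce the empirical process remainder and the tightness of the leading term to the fourth moment of a simple random walk. The proof uses neither entropy nor chaining. It covers discrete, continuous and mixed time, and it allows conditional survival functions to reach zero.
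\end{abstract}

\section{Introduction}

\subsection{Motivation and literature review}

When a treatment is not randomized and the outcome is right-censored, its effect is often summarized by covariate-adjusted survival curves. Doubly-robust estimators of these curves were developed by \cite{hubbard} and \cite{bai}. \cite{wlgc}, henceforth WLGC, studied a cross-fitted version in which the nuisance functions may be estimated by machine learning. Their main result, Theorem~4, states that this estimator is asymptotically linear, at a fixed time and uniformly over an interval, and has a Gaussian limit. Their confidence intervals, bands and tests all depend on it. Our numbering of their results, and our comparisons with their proof, refer to the arXiv version of June 2021.

Most of the difficulty lies in the uniform statement. At a fixed time, cross-fitting reduces the empirical process remainder to a variance calculation \citep{zheng,dml}. For a whole curve, a supremum over time remains. The proof in WLGC has six lemmas. It bounds the error in the influence function through a six-term decomposition, constructs brackets for monotone classes recursively, and carries the resulting covering numbers through products, Radon--Nikodym derivatives and integrals. It then applies an entropy maximal inequality from \cite{vw}, which is itself proved by chaining.

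The related treatments that we know of do not shorten this argument. \cite{rytgaard} and \cite{morenz} include a condition on the class of influence functions among the hypotheses for uniform inference, and \cite{meng} refer to WLGC for uniform control of the empirical process remainder. For a prediction-powered Kaplan--Meier estimator with a fixed predictor, \cite{farina} remark that monotonicity of the predicted curves yields a functional limit.

Several ingredients of our proof come from earlier work. The survival ratios that we use occur in the proofs of WLGC and in the augmented inverse-weighted form of the influence function; see, e.g., \cite{baer}. The central limit theorem for bounded monotone processes is classical \citep[Example~2.11.16]{vw}. The device of writing a monotone process as a conditional mean of indicators and then symmetrizing appears in \citet[Lemma~14]{ahmed}, who combine it with Doob's inequality to bound a global supremum. We apply it to signed increments within the cells of a partition, and add fourth moments over the cells as in classical tightness arguments \citep{billingsley}.

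\subsection{Contribution and organization of the article}

We prove every assertion of Theorem~4 of WLGC under its original conditions, without appeal to any of their lemmas. The proof has three parts:
\begin{enumerate}[(1)]
\item we recover the second-order remainder of WLGC from one use of the product rule;
\item we give a formula for the influence function from which its total variation in time and its continuity in the nuisance functions can both be read off;
\item we prove a random walk bound for processes of bounded variation, which controls the empirical process remainder and also gives tightness.
\end{enumerate}
Part (2) is the main new step. Together, parts (2) and (3) replace Lemmas~3--6 of WLGC and the maximal inequalities on which they rely.

Sections~\ref{sec:setting} and~\ref{sec:estimation} define the parameter and the estimator. Section~\ref{sec:large} states the theorem and explains the argument, and Section~\ref{sec:conclusion} concludes. The complete proof is in the Supplementary Material that follows the references.

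\section{Statistical setting and parameter of interest}\label{sec:setting}

\subsection{Observed data structure}

The data are independent copies $O_1,\dotsc,O_n$ of $O=(W,A,Y,\Delta)\sim P_0$. Here $W$ is a covariate vector, $A$ a binary treatment, $Y\geq0$ a follow-up time and $\Delta$ the indicator that follow-up ended with the event. Events do not occur at time zero, although censoring may.

We fix a treatment level $a$ and a time $t<\infty$. Nuisance functions are always evaluated at $(a,W)$, and we drop these arguments: for instance, $S(v)$ stands for $S(v\,|\,a,W)$. We write $\|\cdot\|$ for the supremum norm on $[0,t]$, $\PP_n$ for the empirical distribution, and $\GG_n:=n^{1/2}(\PP_n-P_0)$. Both $P_0f$ and $E_0f(O)$ denote integration over $O$ with any estimated functions held fixed. As in WLGC, $0/0:=1$.

\subsection{Parameter of interest}

Let $\pi_0:=P_0(A=a\,|\,W)$ and $R_0(v):=P_0(Y\geq v\,|\,A=a,W)$. The event and censoring hazard measures are
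\[
\Lambda_0(dv):=\frac{P_0(Y\in dv,\Delta=1\,|\,A=a,W)}{R_0(v)},\qquad
H_0(dv):=\frac{P_0(Y\in dv,\Delta=0\,|\,A=a,W)}{R_0(v)[1-\Lambda_0(\{v\})]}.
\]
The corresponding survival functions are the product integrals $S_0(v):=\prod_{(0,v]}(1-d\Lambda_0)$ and $G_0(v):=\prod_{[0,v)}(1-dH_0)$; see \cite{gill}. We use these definitions only through the standard identities
\begin{equation}\label{eq:law}
R_0(v)=S_0(v-)G_0(v),\qquad P_0(Y\in dv,\Delta=1\,|\,A=a,W)=-G_0(v)\,S_0(dv).
\end{equation}
The first holds because $(1-d\Lambda_0)(1-dH_0)$ is one minus the hazard of $Y$. The second then follows from $S_0(dv)=-S_0(v-)\Lambda_0(dv)$.

The parameter of interest is $\theta_0(u):=E_0[S_0(u)]$ for $u\in[0,t]$. Under exchangeability and positivity conditions, it is the probability of surviving past $u$ under assignment to treatment $a$. No causal condition is needed below.

\section{Estimation}\label{sec:estimation}

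\subsection{The influence function}

A \emph{nuisance triple} $\nu=(S,G,\pi)$ consists of conditional event and censoring survival functions and a propensity score. Thus all three are measurable with values in $[0,1]$, $S$ and $G$ are non-increasing in time, and $S$ is right-continuous with $S(0)=1$. We call $\nu$ \emph{$\eta$-bounded} if $\pi\geq1/\eta$ and $G(t)\geq1/\eta$ $P_0$-almost surely. With $\Lambda$ the hazard of $S$, the uncentered influence function of WLGC at time $u$ is
\begin{equation}\label{eq:original}
\phi_{\nu,u}(O)=S(u)\left[1-\frac{I(A=a)}{\pi}\left\{\frac{\Delta I(Y\leq u)}{S(Y)G(Y)}-\int_{(0,u\wedge Y]}\frac{\Lambda(dv)}{S(v)G(v)}\right\}\right].
\end{equation}

We separate the role of $S$ from that of $(G,\pi)$ by setting
\[
Q_u(v):=\frac{S(u)}{S(u\wedge v)},\qquad h(v):=\frac{I(A=a,\ 0<v\leq Y\wedge t)}{\pi\,G(v\wedge t)}.
\]
The function $Q_u$ is the distribution function of a probability measure on $[0,u]$, which we also call $Q_u$. It has mass $S(u)$ at zero. If $S(u)=0$, it is the point mass at the first zero of $S$. Since $(1/S)(dv)=\Lambda(dv)/S(v)$ where $S$ is positive, \eqref{eq:original} becomes
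\begin{equation}\label{eq:phi}
\phi_{\nu,u}(O)=Q_u(0)+\int h\,dQ_u-\Delta I(Y\leq u)\,h(Y)\,Q_u(Y).
\end{equation}
When $S(u)=0$, the outer factor in \eqref{eq:original} must be taken inside the ratios, and \eqref{eq:phi} gives the meaning of the expression. WLGC read it in the same way: the proof of their Lemma~3 identifies $S(u)\Lambda(dv)/S(v)$ with $Q_u(dv)$.

\subsection{Cross-fitted one-step estimator}

Split the indices, independently of the data, into $K\geq2$ folds $\mathcal V_{n,1},\dotsc,\mathcal V_{n,K}$ of sizes $n_k$, where $|n_k-n/K|\leq1$ and $K$ is bounded in $n$. Let $\nu_{n,k}=(S_{n,k},G_{n,k},\pi_{n,k})$ be a nuisance triple estimated from the observations outside fold $k$. The subscripts $n,k$ and $0$ mark quantities computed from $\nu_{n,k}$ and from $\nu_0:=(S_0,G_0,\pi_0)$, respectively. The estimator is
\[
\theta_n(u):=\frac1n\sum_{k=1}^K\sum_{i\in\mathcal V_{n,k}}\phi_{n,k,u}(O_i),
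\]
and the efficient influence function is $\phi^*_{0,u}:=\phi_{0,u}-\theta_0(u)$.

\section{Large-sample properties}\label{sec:large}

\subsection{Asymptotic linearity}

The rate conditions concern the quantities
\begin{align*}
r_{n,u,1}&:=\max_kE_0\left|(\pi_{n,k}-\pi_0)\{S_{n,k}(u)-S_0(u)\}\right|,\\
r_{n,u,2}&:=\max_kE_0\left|\int_{(0,u]}\left(\frac{G_0}{G_{n,k}}-1\right)d(S_0Q_{n,k,u})\right|.
\end{align*}
WLGC write the last integrator as $S_{n,k}(u)\,d(S_0/S_{n,k}-1)$; we have again taken the outer factor inside the ratio. We also note that
\[
\|Q_{n,k,u}-Q_{0,u}\|=\sup_{v\in[0,u]}\left|\frac{S_{n,k}(u)}{S_{n,k}(v)}-\frac{S_0(u)}{S_0(v)}\right|.
\]
The following are therefore the conditions of WLGC, with the nuisance limits equal to the truth as their Theorem~4 requires. We keep their labels. Their condition (B3) is not a hypothesis of that theorem.
\begin{description}[style=multiline,leftmargin=2cm,labelindent=.9cm]
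\item[(B1)] Each of $\max_kE_0|1/\pi_{n,k}-1/\pi_0|^2$, $\max_kE_0\|1/G_{n,k}-1/G_0\|^2$ and $\max_kE_0\|Q_{n,k,t}-Q_{0,t}\|^2$ tends to zero in probability.
\item[(B2)] For some $\eta\in(0,\infty)$, $\nu_0$ is $\eta$-bounded, and so is every $\nu_{n,k}$ with probability tending to one.
\item[(B4)] $\max_kE_0\sup_{u\in[0,t]}\|Q_{n,k,u}-Q_{0,u}\|^2\inprob0$.
\item[(B5)] $r_{n,t,1}+r_{n,t,2}=o_P(n^{-1/2})$.
\item[(B6)] $\sup_{u\in[0,t]}(r_{n,u,1}+r_{n,u,2})=o_P(n^{-1/2})$.
\end{description}

\begin{thm}[Asymptotic linearity; Theorem~4 of WLGC]\label{thm:main}
Under (B1), (B2) and (B5),
\[
\theta_n(t)=\theta_0(t)+\PP_n\phi^*_{0,t}+o_P(n^{-1/2}),
\]
and $n^{1/2}[\theta_n(t)-\theta_0(t)]$ converges in distribution to $N(0,P_0\phi^{*2}_{0,t})$. If (B4) and (B6) hold as well, then
\[
\sup_{u\in[0,t]}\left|\theta_n(u)-\theta_0(u)-\PP_n\phi^*_{0,u}\right|=o_P(n^{-1/2}),
\]
and $n^{1/2}(\theta_n-\theta_0)$ converges weakly in $\ell^\infty([0,t])$ to a tight centered Gaussian process with covariance $(u,v)\mapsto P_0(\phi^*_{0,u}\phi^*_{0,v})$.
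\end{thm}

\subsection{The role of bounded variation}

In \eqref{eq:original}, time enters through the product of $S(u)$ and a factor that may be unbounded, so that treating the two separately loses a cancellation. In \eqref{eq:phi}, the integrand $h$ does not depend on $u$. It increases up to $Y\wedge t$ and then drops to zero, so it is a mixture of indicators of intervals. Because $Q_u$ is stochastically increasing in $u$, the probability of any interval is a difference of two monotone functions of $u$. The total variation of $u\mapsto\phi_{\nu,u}$ is thus bounded in terms of $\eta$ alone, however irregular the nuisance functions are (Lemma~\ref{lemma:variation}).

A path of total variation at most one is, up to its starting value, an average of paths with at most one jump, of size $\pm1$. A symmetrized sum of independent paths of this kind is a simple random walk. This bounds the oscillation of the empirical process between the points of a finite grid (Lemma~\ref{lemma:walk}). The size of the grid does not depend on the nuisance estimators, and so the variance calculation that handles one time also handles the whole curve.

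\section{Concluding remarks}\label{sec:conclusion}

In this article, we derived the asymptotic linearity theorem of WLGC from the product rule, a monotonicity property of survival ratios, and a moment bound for simple random walk. The proof uses (B4) only to show that $\sup_uP_0(\phi_{n,k,u}-\phi_{0,u})^2\inprob0$. The supremum over $u$ in that condition may therefore be moved outside the expectation. In particular, we never need to pass from covering numbers relative to a constant envelope to covering numbers relative to a shrinking one, as WLGC do between their Lemmas~5 and~6.

Lemma~\ref{lemma:walk} makes no reference to survival data. It applies to any cross-fitted estimator of a curve whose estimated influence functions are bounded, right-continuous and of uniformly bounded variation in the index of the curve.

\begin{thebibliography}{99}

\bibitem[Ahmed et~al.(2026)]{ahmed}
Ahmed, A., Foo, J., and Leder, K. (2026). A central limit theorem for the driver site frequency spectrum. arXiv:2610.32942.

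\bibitem[Baer et~al.(2023)]{baer}
Baer, B.~R., Bui, T., Mork, D., Strawderman, R.~L., and Ertefaie, A. (2023). Causal inference for the expected number of recurrent events in the presence of a terminal event. arXiv:2306.16571.

\bibitem[Bai et~al.(2013)]{bai}
Bai, X., Tsiatis, A.~A., and O'Brien, S.~M. (2013). Doubly-robust estimators of treatment-specific survival distributions in observational studies with stratified sampling. \emph{Biometrics}, 69:830--839.

\bibitem[Billingsley(1968)]{billingsley}
Billingsley, P. (1968). \emph{Convergence of Probability Measures}. Wiley.

\bibitem[Chernozhukov et~al.(2018)]{dml}
Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{The Econometrics Journal}, 21:C1--C68.

\bibitem[Farina et~al.(2026)]{farina}
Farina, R., Goodman, A., Makarov, N., and Fannjiang, C. (2026). A reliable AI-powered Kaplan-Meier estimator. arXiv:2612.17321.

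\bibitem[Gill and Johansen(1990)]{gill}
Gill, R.~D. and Johansen, S. (1990). A survey of product-integration with a view toward application in survival analysis. \emph{The Annals of Statistics}, 18:1501--1555.

\bibitem[Hubbard et~al.(2000)]{hubbard}
Hubbard, A.~E., van~der Laan, M.~J., and Robins, J.~M. (2000). Nonparametric locally efficient estimation of the treatment specific survival distribution with right censored data and covariates in observational studies. In \emph{Statistical Models in Epidemiology, the Environment, and Clinical Trials}. Springer.

\bibitem[Meng et~al.(2026)]{meng}
Meng, X., Tian, L., Kehl, K., and Uno, H. (2026). Efficient and debiased learning of average hazard under non-proportional hazards. arXiv:2602.13475.

\bibitem[Morenz et~al.(2024)]{morenz}
Morenz, E.~R., Wolock, C.~J., and Carone, M. (2024). Debiased machine learning for counterfactual survival functionals based on left-truncated right-censored data. arXiv:2411.09017.

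\bibitem[Rytgaard and van~der Laan(2021)]{rytgaard}
Rytgaard, H.~C.~W. and van~der Laan, M.~J. (2021). One-step TMLE for targeting cause-specific absolute risks and survival curves. arXiv:2107.01537.

\bibitem[van~der Vaart(1998)]{vdv}
van~der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[van~der Vaart and Wellner(1996)]{vw}
van~der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem[Westling et~al.(2021)]{wlgc}
Westling, T., Luedtke, A., Gilbert, P., and Carone, M. (2021). Inference for treatment-specific survival curves using machine learning. arXiv:2106.06602. Published in \emph{Journal of the American Statistical Association} (2024), 119:1541--1553.

\bibitem[Zheng and van~der Laan(2011)]{zheng}
Zheng, W. and van~der Laan, M.~J. (2011). Cross-validated targeted minimum-loss-based estimation. In \emph{Targeted Learning}. Springer.

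\end{thebibliography}

\clearpage

\section*{Supplementary Material}

\subsection*{Proof of Theorem~\ref{thm:main}}

Apart from basic facts such as Jensen's inequality, Slutsky's lemma and the multivariate central limit theorem, we use two textbook results.
\begin{itemize}
\item \emph{L\'evy's reflection inequality.} If $D_1,\dotsc,D_N$ are the partial sums of $N$ independent uniform signs, then $P(\max_l|D_l|>x)\leq2P(|D_N|>x)$ for $x>0$. Since $ED_N^4=3N^2-2N$, this gives
\begin{equation}\label{eq:levy}
E\max_{l\leq N}D_l^4\leq6N^2.
\end{equation}
\item \emph{The criterion for weak convergence} \citep[Theorem~18.14]{vdv}. Processes $X_n$ converge weakly in $\ell^\infty([0,t])$ to a tight limit if their finite-dimensional distributions converge and, for all $\varepsilon,\gamma>0$, there is a finite partition $\{I_j\}$ of $[0,t]$ with
$\limsup_nP(\max_j\sup_{u,v\in I_j}|X_n(u)-X_n(v)|\geq\varepsilon)\leq\gamma$.
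\end{itemize}
The empirical processes below have right-continuous paths, so their suprema are measurable.

We begin with the bias. The bound is that of WLGC, and the product rule takes the place of their two uses of the Duhamel equation.

\begin{lemma}\label{lemma:bias}
If $\nu$ is $\eta$-bounded, then for each $u\in[0,t]$,
\[
|P_0\phi_{\nu,u}-\theta_0(u)|\leq\eta E_0\left|(\pi-\pi_0)\{S(u)-S_0(u)\}\right|+\eta E_0\left|\int_{(0,u]}\left(\frac{G_0}{G}-1\right)d(S_0Q_u)\right|.
\]
\end{lemma}

\begin{proof}[\bfseries Proof of Lemma~\ref{lemma:bias}]
Put $\rho:=\pi_0G_0/(\pi G)$. By \eqref{eq:law}, \eqref{eq:phi}, Fubini's theorem and the product rule for Stieltjes integrals,
\begin{align*}
E_0[\phi_{\nu,u}(O)\,|\,W]&=S(u)+\int_{(0,u]}\rho(v)\left\{S_0(v-)\,Q_u(dv)+Q_u(v)\,S_0(dv)\right\}\\
&=S(u)+\int_{(0,u]}\rho\,d(S_0Q_u).
\end{align*}
The increment of $S_0Q_u$ over $(0,u]$ is $S_0(u)-S(u)$. Hence
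\[
E_0[\phi_{\nu,u}(O)\,|\,W]-S_0(u)=\left(\frac{\pi_0}{\pi}-1\right)\{S_0(u)-S(u)\}+\frac{\pi_0}{\pi}\int_{(0,u]}\left(\frac{G_0}{G}-1\right)d(S_0Q_u).
\]
Taking expectations and using $1/\pi\leq\eta$ and $\pi_0\leq1$ gives the claim.
\end{proof}

Next, we show how the influence function depends on time and on the nuisance functions.

\begin{lemma}\label{lemma:variation}
Let $\nu$ and $\tilde\nu$ be $\eta$-bounded, and set $M:=1+4\eta^2$. Then, $P_0$-almost surely:
\begin{enumerate}[(i)]
\item $u\mapsto\phi_{\nu,u}(O)$ starts at $1$, is right-continuous, and has total variation at most $M$ on $[0,t]$;
\item $|\phi_{\nu,u}(O)-\phi_{\tilde\nu,u}(O)|\leq M\{\|Q_u-\tilde Q_u\|+|1/\pi-1/\tilde\pi|+\|1/G-1/\tilde G\|\}$ for all $u\in[0,t]$.
\end{enumerate}
\end{lemma}

\begin{proof}[\bfseries Proof of Lemma~\ref{lemma:variation}]
The function $h$ takes values in $[0,\eta^2]$, is non-decreasing on $(0,Y\wedge t]$ and vanishes elsewhere. For each $x\geq0$, the set $J_x:=\{v:h(v)>x\}$ is therefore an interval, possibly empty. Since $h(v)=\int_0^{\eta^2}I(v\in J_x)\,dx$, and $Q_u(Y)=1$ when $u<Y$, we can write \eqref{eq:phi} as
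\begin{equation}\label{eq:key}
\phi_{\nu,u}(O)=Q_u(0)+\int_0^{\eta^2}Q_u(J_x)\,dx-\Delta\,h(Y)\left\{Q_u(Y)-I(u<Y)\right\}.
\end{equation}
For non-empty $J_x$, the probability $Q_u(J_x)$ is the difference of two values or left limits of the distribution function $Q_u$, at points that depend on neither $u$ nor $S$.

(i) Let $u\leq u'$ and $c:=S(u')/S(u)\in[0,1]$. For $v\leq u$ we have $Q_{u'}(v)=c\,Q_u(v)$, and for $v>u$ we have $c\leq Q_{u'}(v)\leq1=Q_u(v)$. These relations also hold when $S(u)=0$, since then $c=1$ and $Q_{u'}=Q_u$. Thus, for all $v$,
\[
0\leq Q_u(v)-Q_{u'}(v)\leq1-c.
\]
By the lower bound, $Q_u(v)$ and $Q_u(v-)$ are non-increasing in $u$, and so each has total variation at most one. The three terms of \eqref{eq:key} then have total variation at most $1$, $2\eta^2$ and $2\eta^2$. By the upper bound, $Q_{u'}\to Q_u$ uniformly as $u'\downarrow u$, so all three terms are right-continuous. At $u=0$, the measure $Q_u$ is the point mass at zero, where $h$ vanishes, and \eqref{eq:phi} equals $1$.

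(ii) Replacing $Q_u$ by $\tilde Q_u$ in \eqref{eq:key} changes its value by at most $(1+2\eta^2+\eta^2)\|Q_u-\tilde Q_u\|$. Because $\tilde Q_u$ is a probability measure, then replacing $h$ by $\tilde h$ in \eqref{eq:phi} changes the value by at most
\[
2\|h-\tilde h\|\leq2\eta\{|1/\pi-1/\tilde\pi|+\|1/G-1/\tilde G\|\}.
\]
Both $1+3\eta^2$ and $2\eta$ are at most $M$.
\end{proof}

The last lemma is the only probabilistic estimate that we need for uniformity in time.

\begin{lemma}\label{lemma:walk}
Let $f_u$, $u\in[0,t]$, be bounded measurable functions such that, $P_0$-almost surely, $u\mapsto f_u(O)$ is right-continuous with total variation at most $B>0$. For each integer $L\geq1$, there is a map $\kappa:[0,t]\to[0,t]$ with at most $L+1$ values such that, for all $m\geq1$,
\begin{equation}\label{eq:osc}
E\sup_{u\in[0,t]}\left|\GG_m(f_u-f_{\kappa(u)})\right|^4\leq96B^4\left(\frac1L+\frac1m\right).
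\end{equation}
Consequently,
\begin{equation}\label{eq:max}
E\sup_{u\in[0,t]}|\GG_mf_u|\leq(L+1)\sup_{u\in[0,t]}(P_0f_u^2)^{1/2}+4B\left(\frac1L+\frac1m\right)^{1/4}.
\end{equation}
\end{lemma}

\begin{proof}[\bfseries Proof of Lemma~\ref{lemma:walk}]
By scaling, we may take $B=1$. Write $f_u-f_0=V_u^+-V_u^-$, where $V^\pm_u$ are the positive and negative variations over $[0,u]$. These are non-decreasing and right-continuous in $u$, and $V_t^++V_t^-\leq1$. They are measurable because they can be computed from partitions with rational interior points. Independently for each $i$, attach to $O_i$ a time $Z_i\in(0,t]\cup\{\infty\}$ and a sign $s_i$ such that
\[
P(Z_i\leq u,\ s_i=\pm1\,|\,O_i)=V_u^\pm(O_i),\qquad u\in[0,t],
\]
with the remaining mass placed at $(Z_i,s_i)=(\infty,1)$. Then, for $v\leq u$,
\begin{equation}\label{eq:jump}
f_u(O_i)-f_v(O_i)=E[s_iI(v<Z_i\leq u)\,|\,O_i].
\end{equation}

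Let $F(u):=P(Z_1\leq u)$. Partition $[0,t]$ into the non-empty sets among
\[
I_j:=\{u\in[0,t]:j/L\leq F(u)<(j+1)/L\},\qquad j=0,\dotsc,L.
\]
Since $F$ is non-decreasing and right-continuous, each is an interval containing its left endpoint $u_j$. Set $\kappa(u):=u_j$ on $I_j$. The probabilities $p_j:=P(Z_1\in I_j\setminus\{u_j\})$ satisfy $p_j\leq1/L$ and $\sum_jp_j\leq1$, whether or not $F$ has atoms.

Define $X_i(u):=s_iI(\kappa(u)<Z_i\leq u)$. Let $X_i'$ be independent copies of these processes and $\epsilon_i$ independent uniform signs, all independent of the preceding variables. By \eqref{eq:jump}, $m^{1/2}\GG_m(f_u-f_{\kappa(u)})$ is the conditional mean of $\sum_{i\leq m}\{X_i(u)-X_i'(u)\}$ given $O_1,\dotsc,O_m$. By Jensen's inequality, symmetry and the triangle inequality in $L_4$, the left side of \eqref{eq:osc} is at most
\[
\frac{1}{m^2}E\Big\|\sum_i(X_i-X_i')\Big\|^4=\frac{1}{m^2}E\Big\|\sum_i\epsilon_i(X_i-X_i')\Big\|^4\leq\frac{16}{m^2}\sum_jE\sup_{u\in I_j}\Big|\sum_i\epsilon_iX_i(u)\Big|^4,
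\]
where we have also bounded a maximum over cells by a sum.

Now condition on all the pairs $(Z_i,s_i)$. The products $\epsilon_is_i$ are then independent uniform signs. List the $N_j$ indices with $Z_i\in I_j\setminus\{u_j\}$ in increasing order of $Z_i$, breaking ties by index. For $u\in I_j$, the sum $\sum_i\epsilon_iX_i(u)$ is a partial sum of the signs $\epsilon_is_i$ along this list. By \eqref{eq:levy}, the $j$th expectation above is at most $6EN_j^2$. Since $N_j$ is binomial with parameters $m$ and $p_j$,
\[
\sum_jEN_j^2\leq\sum_j(m^2p_j^2+mp_j)\leq m^2/L+m.
\]
This proves \eqref{eq:osc}. Finally, $\sup_u|\GG_mf_u|\leq\sum_j|\GG_mf_{u_j}|+\sup_u|\GG_m(f_u-f_{\kappa(u)})|$. Inequality \eqref{eq:max} follows because $E|\GG_mf_{u_j}|\leq(P_0f_{u_j}^2)^{1/2}$ and $96^{1/4}<4$.
\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:main}]
Let $U:=\{t\}$ for the pointwise statement and $U:=[0,t]$ for the uniform statement. Put $f_{n,k,u}:=\phi_{n,k,u}-\phi_{0,u}$, and let $\PP_n^k$ and $\GG_n^k:=n_k^{1/2}(\PP_n^k-P_0)$ be the empirical distribution and process of fold $k$. Since $\theta_n(u)-\theta_0(u)-\PP_n\phi^*_{0,u}=\sum_k(n_k/n)\PP_n^kf_{n,k,u}$, we have
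\begin{equation}\label{eq:split}
n^{1/2}\left|\theta_n(u)-\theta_0(u)-\PP_n\phi^*_{0,u}\right|\leq\sum_{k=1}^K\left|\GG_n^kf_{n,k,u}\right|+n^{1/2}\max_k|P_0f_{n,k,u}|.
\end{equation}
Let $\Omega_{n,k}$ be the event that $\nu_{n,k}$ is $\eta$-bounded. By (B2), $P(\bigcap_k\Omega_{n,k})\to1$. Lemma~\ref{lemma:bias} with $\nu=\nu_0$ gives $P_0\phi_{0,u}=\theta_0(u)$. With $\nu=\nu_{n,k}$, it then bounds the last term of \eqref{eq:split} by $\eta n^{1/2}(r_{n,u,1}+r_{n,u,2})$ on $\bigcap_k\Omega_{n,k}$. This is $o_P(1)$ uniformly over $U$, by (B5) or (B6).

Because $K$ is bounded, we may treat the sum in \eqref{eq:split} one fold at a time. Lemma~\ref{lemma:variation}(ii) and (B1), together with (B4) when $U=[0,t]$, show that
\[
\sigma_{n,k}:=\sup_{u\in U}(P_0f_{n,k,u}^2)^{1/2}\inprob0.
\]
Condition on the fold assignment and on $\nu_{n,k}$, and denote this information by $\mathcal T_{n,k}$. The functions $f_{n,k,u}$ are then fixed, while fold $k$ is still an independent sample from $P_0$. On $\Omega_{n,k}$, for every $L\geq1$,
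\[
E\Big[\sup_{u\in U}|\GG_n^kf_{n,k,u}|\,\Big|\,\mathcal T_{n,k}\Big]\leq(L+1)\sigma_{n,k}+8M\left(\frac1L+\frac1{n_k}\right)^{1/4}.
\]
For $U=\{t\}$, this holds because the conditional variance is at most $\sigma_{n,k}^2$. For $U=[0,t]$, it is \eqref{eq:max} with $B=2M$, which applies by Lemma~\ref{lemma:variation}(i). Since $n_k\to\infty$ and $L$ is arbitrary, the conditional expectation tends to zero in probability. By Markov's inequality, so does the conditional probability that the supremum exceeds any given $\varepsilon>0$, and by bounded convergence the unconditional probability tends to zero. Hence \eqref{eq:split} is $o_P(1)$ uniformly over $U$, which proves both expansions.

By Slutsky's lemma, it remains to find the limit of $n^{1/2}\PP_n\phi^*_{0,u}=\GG_n\phi_{0,u}$. The functions $\phi_{0,u}$ are bounded by Lemma~\ref{lemma:variation}(i), so the central limit theorem gives centered Gaussian finite-dimensional limits with the stated covariance. This includes the pointwise claim. For tightness, apply \eqref{eq:osc} to $f_u=\phi_{0,u}$ with $B=M$, and let $I_j$ be the sets on which $\kappa$ is constant. Markov's inequality gives
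\[
\limsup_{n\to\infty}P\Big(\max_j\sup_{u,v\in I_j}|\GG_n\phi_{0,u}-\GG_n\phi_{0,v}|\geq\varepsilon\Big)\leq\frac{96M^4}{(\varepsilon/2)^4L}.
\]
The right side can be made arbitrarily small by the choice of $L$, and the criterion for weak convergence completes the proof.
\end{proof}

\end{document}
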